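# ASYMPTOTICALLY BEST COMPACTLY SUPPORTED WAVELETS FOR ESTIMATING INTEGRATED SQUARED DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Below the smoothness needed for the root-$n$ rate, the wavelet estimator of $\int (f^{(d)})^2$, $d\ge1$, has an asymptotic variance proportional to a constant determined by the scaling function. We minimize this constant asymptotically over real orthonormal wavelets with $2N$ filter coefficients and at least $M$ vanishing moments. For fixed $d$ and $N-M\to\infty$, its least relative excess over the value for the Shannon wavelet is asymptotic to $4d(4d+1)/\{3(N^2-M^2)\}$. Explicit wavelets built from Gegenbauer polynomials attain this, whereas the excess for Daubechies wavelets is of order $1/N$. If $M=1$, $d\to\infty$ and $N\sim c\,d\log d$, the least excess tends to zero for $c>4/\pi^2$ and to infinity for $0<c<4/\pi^2$.

*Key words and Phrases:* Integrated squared density derivative; Choice of wavelet; Vanishing moments; Extremal entire functions.

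*AMS Subject classification:* Primary 62G07; Secondary 42C40.

## 1. Introduction

The functional $I_d(f)=\int (f^{(d)})^2$ of a density $f$ is needed for bandwidth selection. Hall and Marron (1987) and Bickel and Ritov (1988) estimated it by kernels, Laurent (1997) by projections, and Prakasa Rao (1999) by wavelets. The question of the best kernel goes back at least to Epanechnikov (1969). We ask the corresponding question for Prakasa Rao's estimator: which scaling function $\phi$, of a given filter length, should be used?

Two constants are relevant, namely
$$\kappa_1=\int \phi^{(d)}(x)^2dx,\qquad \kappa_2=\sum_k\Big\{\int\phi^{(d)}(x)\phi^{(d)}(x-k)\,dx\Big\}^2. \tag{1.1}$$
The first governs the estimation of $f^{(d)}$ itself (cf. Prakasa Rao (1996)), and it also appears in the main theorem of Prakasa Rao (1999). That theorem needs a correction, given in Section 3, after which the constant for $I_d(f)$ is $\kappa_2$. We treat both. They are smallest for the Shannon scaling function, which does not have compact support.

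The approach of Daubechies wavelets to the Shannon wavelet was studied by Shen and Strang (1998), and limits of their weighted norms by Spektor and Zhuang (2017). Daubechies (1993) and Ojanen (1998) gave up vanishing moments to gain regularity. Filters of a given length have been optimized for other criteria by Gaussian quadrature (Aas, Duell and Mullis (1995)) and by convex programming (Zhang, Davidson and Wong (2004)). Luo (n.d.) minimized the root mean square bandwidth of the filter by symbolic computation. We know of no earlier determination of how the minima of (1.1) depend on the length, the number of vanishing moments and $d$.

For fixed $d$, Theorem 4.1 gives the exact asymptotic cost of $2N$ coefficients and $M$ vanishing moments as $N-M\to\infty$. One family of wavelets attains it for both constants and every $d$, with a loss of smaller order in the bias bound. For growing $d$, Theorem 4.2 finds a sharp transition at $N\sim(4/\pi^2)\,d\log d$.

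## 2. Preliminaries on Wavelets

We write $\hat g(\xi)=\int g(x)e^{-ix\xi}dx$, and $H^s$ for the $L^2$ Sobolev space.

DEFINITION 2.1. For $1\le M\le N$, let $\mathcal S(N,M)$ be the set of real compactly supported $\phi\in L^2(\mathbb R)$, with $\int\phi=1$ and orthonormal integer translates, such that
$$\phi(x)=\sum_{k=0}^{2N-1}C_k\,\phi(2x-k) \tag{2.1}$$
and $m_0(\theta)=\frac12\sum C_ke^{-ik\theta}$ has a zero of order at least $M$ at $\pi$.

The last condition says that the wavelet has at least $M$ vanishing moments, and it is automatic for $M=1$. The members of $\mathcal S(N,N)$ are the *Daubechies scaling functions*, with any choice of phase.

We use the following facts (cf. Daubechies (1992), Chapter 6). For $\phi\in\mathcal S(N,M)$ we have $\hat\phi(\xi)=\prod_{j\ge1}m_0(2^{-j}\xi)$ and $\sum_j|\hat\phi(\xi+2\pi j)|^2=1$. The *profile* $p(u)=|m_0(\pi/2+u)|^2$ takes values in $[0,1]$ and has the form
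$$p(u)=P(\sin u),\qquad P-\tfrac12\ \text{ an odd polynomial of degree at most }2N-1, \tag{2.2}$$
with $P$ divisible by $(1-x)^M$. In particular $p(u)+p(-u)=1$, and $|p(z)|\le e^{2N|\operatorname{Im}z|}$ for complex $z$. Conversely, every such $P$ with $0\le P<1$ on $[0,1]$ arises from some $\phi\in\mathcal S(N,M)$.

LEMMA 2.1. *Let $W(x)=\prod_{j=1}^N(1-x^2/x_j^2)$ with $0<x_j\le1$, and put $b^2=\sum x_j^{-2}$. Then*
$$P_W(x)=\frac{W(x)}{\pi}\int_0^\infty\frac{x}{x^2+t^2}\,\frac{dt}{W(it)},\qquad x>0, \tag{2.3}$$
*is a polynomial of the form in (2.2). Its positive zeros are those of $W$, with the same multiplicities. If $0\le W\le1$ on $[0,1]$ and at least $M\ge1$ of the $x_j$ equal $1$, then $p(u)=P_W(\sin u)$ is the profile of some $\phi_W\in\mathcal S(N,M)$, and*
$$0\le p(u)\le\frac{W(\sin u)}{2(1+b\sin u)},\qquad 0\le u\le\pi/2. \tag{2.4}$$

PROOF. Since $\int_0^\infty x(x^2+t^2)^{-1}dt=\pi/2$,
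$$P_W(x)=\frac12-\frac x\pi\int_0^\infty\frac{W(it)-W(x)}{x^2+t^2}\,\frac{dt}{W(it)}.$$
The first quotient under the integral is a polynomial of degree $N-1$ in $(x^2,t^2)$, which gives the required form. The integral in (2.3) is positive and analytic for $x>0$, which gives the zeros. Finally $W(it)\ge1+b^2t^2$ and
$$\int_0^\infty\frac{x\,dt}{(x^2+t^2)(1+b^2t^2)}=\frac{\pi}{2(1+bx)}.$$
This proves (2.4), and the converse statement above applies. □

Suppose that $W$ varies with a parameter $\Lambda\to\infty$ in such a way that
$$W(z/\Lambda)\to(\sin z/z)^2\quad\text{locally uniformly on }\mathbb C. \tag{2.5}$$
Substitute $t=xt'$ in (2.3). Since $W(it)\ge1$, dominated convergence gives, for $v>0$,
$$P_W(\sin(v/\Lambda))\to G_*(v)=\frac{\sin^2v}{\pi v}\int_0^\infty\frac{t^2}{\sinh^2t}\,\frac{dt}{v^2+t^2}. \tag{2.6}$$
From $\int_0^\infty \sin^2v\,(v^2+t^2)^{-1}dv=\pi(1-e^{-2t})/(4t)$ we get
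$$\int_0^\infty vG_*(v)\,dv=\int_0^\infty\frac{t\,dt}{e^{2t}-1}=\frac{\pi^2}{24}. \tag{2.7}$$
The function $1-2G_*(\pi x)$ is the odd part of Beurling's majorant of $\operatorname{sgn}x$. The next lemma uses the standard argument of that theory (cf. Vaaler (1985)).

LEMMA 2.2. *Let $G$ be entire and nonnegative on $\mathbb R$, with $G(z)+G(-z)=1$ and $|G(z)|\le e^{2\sigma|\operatorname{Im}z|}$ for some $\sigma>0$. Then $\int_0^\infty vG(v)\,dv\ge\pi^2/(24\sigma^2)$.*

PROOF. We may assume that $\sigma=1$ and that the integral is finite. Apply (2.6) to $W(\sin u)=\cos^2u\,\{\sin\nu u/(\nu\sin u)\}^2$ with $N=\Lambda=\nu$. By Montel's theorem, $G_*$ extends to an entire function satisfying the hypotheses on $G$. Hence $F(z)=z\{G(z)-G_*(z)\}$ is even, integrable on $\mathbb R$ and of exponential type at most $2$. Since $G_*(k\pi)=0$ for $k\ge1$, Poisson summation gives $\int F=\pi\sum_kF(k\pi)\ge0$. Now use (2.7). □

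## 3. The Wavelet Estimator and its Mean Squared Error

Let $X_1,\dots,X_n$ be independent with density $f\in H^d$, where $d\ge1$ throughout. In this section $\phi\in\mathcal S(N,1)$ is of class $C^d$. Put $\phi_{\ell k}(x)=2^{\ell/2}\phi(2^\ell x-k)$, and let $\Pi_\ell$ be the orthogonal projection on the closed span $V_\ell$ of $\{\phi_{\ell k}\}_k$. The estimator is
$$\hat I_d=\frac1{n(n-1)}\sum_{i\ne j}K_\ell(X_i,X_j),\qquad K_\ell(x,y)=\sum_k\phi^{(d)}_{\ell k}(x)\phi^{(d)}_{\ell k}(y). \tag{3.1}$$
Prakasa Rao (1999) truncates the sum over $k$, which is unnecessary when $\phi$ has compact support. Integration by parts gives $E\hat I_d=I_d(f)-e_\ell^2$, where $e_\ell=\|f^{(d)}-\Pi_\ell f^{(d)}\|_2$.

PROPOSITION 3.1. *Suppose that $e_\ell=O(2^{-s\ell})$ for some $0<s<d+\frac14$, and that $\ell=\ell_n$ satisfies $n=O(2^{\ell(2s+2d+1/2)})$. Then, as $n\to\infty$,*
$$E|\hat I_d-I_d(f)|^2=e_\ell^4+(2+o(1))\,\kappa_2\,\frac{2^{(4d+1)\ell}}{n^2}\int f^2. \tag{3.2}$$

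PROOF. With $g=(\Pi_\ell f^{(d)})^{(d)}$, the variance formula for U-statistics reads
$$n(n-1)\operatorname{var}\hat I_d=4(n-2)\operatorname{var}g(X_1)+2\operatorname{var}K_\ell(X_1,X_2).$$
We have $\|h^{(d)}\|_2\le C2^{jd}\|h\|_2$ for $h\in V_j$. Summing over levels gives $\|g\|_2=O(\ell\,2^{\ell(d-s)_+})$. As $f$ is bounded and $s<d+\frac14$, it follows that $n\operatorname{var}g(X_1)=o(2^{(4d+1)\ell})$. Next, $EK_\ell(X_1,X_2)$ is bounded and
$$EK_\ell^2(X_1,X_2)=2^{4d\ell}\sum_{|j|<2N}\sum_k\Big\{\int\phi^{(d)}(v)\phi^{(d)}(v-j)f\Big(\frac{v+k}{2^\ell}\Big)dv\Big\}^2.$$
A product of two translates of $f$ has total variation at most $2\|f\|_2\|f'\|_2$. Hence
$$2^{-\ell}\sum_kf(2^{-\ell}(v+k))\,f(2^{-\ell}(v'+k))\to\int f^2$$
uniformly for bounded $v,v'$. Expanding the square proves (3.2). □

**Remarks:** The proposition covers the usual choice $2^\ell\asymp n^{2/(4s+4d+1)}$, and the order of the variance is the familiar one for kernel estimators. Theorem 4.1 of Prakasa Rao (1999) asserts instead that the mean squared error is asymptotic to $\kappa_1^22^{(4d+2)\ell}/n^2$. This contradicts (3.2) for smooth compactly supported $f$, for which the truncation has no effect. The discrepancy arises in equation (4.19) of that paper, where the last term of Lagrange's identity lacks a square and a minus sign.

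To describe the bias, put $|g|_s^2=(2\pi)^{-1}\int|\xi|^{2s}|\hat g|^2$. Let $B_s(\phi)$ be the least constant such that $\|g-\Pi_0g\|_2^2\le B_s(\phi)|g|_s^2$ on $H^s$. Then
$$e_\ell^2\le B_s(\phi)\,2^{-2s\ell}|f^{(d)}|_s^2,\qquad B_s(\phi)\ge\pi^{-2s}. \tag{3.3}$$
The first inequality follows by scaling. For the second, recall that $g\perp V_0$ if and only if the vectors $(\hat g(\xi+2\pi j))_j$ and $(\hat\phi(\xi+2\pi j))_j$ are orthogonal for almost all $\xi$. Using two coordinates, one obtains a nonzero such $g$ with spectrum arbitrarily close to $\{-\pi,\pi\}$.

Thus $\phi$ enters the risk bound given by (3.2) and (3.3) only through $\kappa_2$ and $B_s$.

## 4. Computation of the Least Variance Constant

Let $\phi\in\mathcal S(N,1)$ and $q\in\{1,2\}$, with $\kappa_q=\infty$ if $\phi\notin H^d$. The integrals in (1.1) are the Fourier coefficients of the even periodic function
$$A(\xi)=\sum_j(\xi+2\pi j)^{2d}|\hat\phi(\xi+2\pi j)|^2.$$
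Since $A(\xi)\ge A_0(\xi)=\xi^{2d}$ on $[0,\pi]$,
$$\kappa_q=\frac1\pi\int_0^\pi A(\xi)^qd\xi\ge\frac{\pi^{2dq}}{2dq+1}. \tag{4.1}$$
The right side is the value for the Shannon function $\hat\phi=1_{[-\pi,\pi]}$. Define the relative excess and its least value by
$$\rho_{d,q}(\phi)=\frac{(2dq+1)\kappa_q}{\pi^{2dq}}-1,\qquad \rho^*_{d,q}(N,M)=\inf_{\phi\in\mathcal S(N,M)}\rho_{d,q}(\phi), \tag{4.2}$$
and write
$$D=2dq(2dq+1).$$

We first reduce the problem to one about the profile. For $0\le\xi\le\pi$ and $u=(\pi-\xi)/2$, equation (2.1) gives $A=TA$, where
$$(TU)(\xi)=4^d\{(1-p(u))\,U(\xi/2)+p(u)\,U(\pi-\xi/2)\}. \tag{4.3}$$
Put $a(u)=(1-2u/\pi)^{2d}$ and $w(u)=(1+2u/\pi)^{2d}-a(u)$, so that $TA_0=\pi^{2d}(a+pw)$. Let
$$\tilde\rho=\frac{2(2dq+1)}{\pi}\int_0^{\pi/2}\{(a+pw)^q-a^q\}\,du. \tag{4.4}$$
Since $A=TA\ge TA_0$ and $w(u)\ge8du/\pi$,
$$\rho_{d,q}(\phi)\ge\tilde\rho\ge\frac{8D}{\pi^2}\int_0^{\pi/2}a(u)^{q-1}\,u\,p(u)\,du. \tag{4.5}$$
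The next lemma gives a reverse inequality, with explicit dependence on $d$.

LEMMA 4.1. *Suppose that, for some $\tau\le1$,*
$$p(u)\le\tau\Big(\frac{3\cos u}{4\pi}\Big)^{2d+1},\qquad \pi/6\le u\le\pi/2. \tag{4.6}$$
*Then $\phi\in H^d$ and $\rho_{d,q}(\phi)\le\tilde\rho+3\tau(1+\tilde\rho)$.*

PROOF. Let $U(\xi)=\{1+3\tau\xi/(2\pi)\}\xi^{2d}$ on $[0,2\pi/3]$, and $U=(1+\tau)TA_0$ on $(2\pi/3,\pi]$. Then $A_0\le U\le(1+\tau)TA_0$ and $U\le2(4\pi/3)^{2d}$.

We claim that $TU\le U$. If $\xi>2\pi/3$, both $\xi/2$ and $\pi-\xi/2$ lie in $[0,2\pi/3]$, where $U\le(1+\tau)A_0$, and the claim follows. If $\xi\le2\pi/3$, then (4.6) and $\cos u\le\xi/2$ give
$$TU(\xi)\le\Big(1+\frac{3\tau\xi}{4\pi}\Big)\xi^{2d}+2\tau\Big(\frac{3\xi}{8\pi}\Big)^{2d+1}\Big(\frac{8\pi}3\Big)^{2d}=U(\xi).$$
As $T$ is positive, $T^jA_0\le U$ for all $j$. On the other hand, iteration of (4.3) gives
$$T^jA_0(\xi)=\sum_{k:\,-2^j\pi<\xi+2\pi k\le2^j\pi}(\xi+2\pi k)^{2d}\prod_{i=1}^j|m_0(2^{-i}(\xi+2\pi k))|^2,$$
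and the product is at least $|\hat\phi(\xi+2\pi k)|^2$. Letting $j\to\infty$ yields $A\le U\le(1+\tau)TA_0$. Finally $(1+\tau)^q\le1+3\tau$. □

We can now state the main results.

THEOREM 4.1. *Fix $d\ge1$ and $q\in\{1,2\}$.*

*(i) As $N-M\to\infty$, with $M\ge1$ otherwise arbitrary,*
$$\rho^*_{d,q}(N,M)\sim\frac{D}{3(N^2-M^2)}. \tag{4.7}$$
*There are $\phi_{N,M}\in\mathcal S(N,M)$, not depending on $d$ or $q$, whose excess has this asymptotic value. They have any prescribed number of continuous derivatives once $N-M$ is large, and for every fixed $s>0$*
$$\pi^{2s}B_s(\phi_{N,M})=1+O\big((N^2-M^2)^{-7/6}\big). \tag{4.8}$$

*(ii) For every $N$, $\ \rho^*_{d,1}(N,1)\ge 2d(2d+1)/\{3(N+1)^2\}$.*

*(iii) For the Daubechies scaling functions, $\rho_{d,q}\sim D/(\pi^2N)$ as $N\to\infty$.*

PROOF. Part (i) is proved in Section 5.

For (ii), note that $(1-2p(u))\sin u$ is a trigonometric polynomial of degree at most $N$ in $2u$. The rule with the $N+1$ nodes $k\pi/(N+1)$ integrates it exactly over $[0,\pi]$. With $z=\pi/(2N+2)$ we obtain the classical cotangent bound (cf. Mulholland (1956))
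$$2-4\int_0^{\pi/2}p(u)\sin u\,du\le2z\sum_{k=0}^N\sin 2kz=2z\cot z\le2-\frac{2z^2}3.$$
Now apply (4.5) and $u\ge\sin u$.

For (iii), take $W=(1-x^2)^N$. Then $P=P_W$, since $P-P_W$ is odd, has degree less than $2N$ and is divisible by $(1-x)^N$. By (2.4), $p(u)\le\cos^{2N}u\le e^{-Nu^2}$, so (4.6) holds with $\tau$ exponentially small. By (2.3),
$$p(v/\sqrt N)\to G(v)=\frac1\pi\int_0^\infty\frac{v\,e^{-v^2-t^2}}{v^2+t^2}\,dt,$$
and polar coordinates give $\int_0^\infty vG(v)\,dv=1/8$. Dominated convergence in (4.4) shows that $N\tilde\rho\to D/\pi^2$. Relation (4.5) and Lemma 4.1 complete the proof. □

THEOREM 4.2. *Let $q\in\{1,2\}$ and $c_0=4/\pi^2$. Suppose that $d\to\infty$ and $N/(d\log d)\to c\in(0,\infty)$. Then*
$$\rho^*_{d,q}(N,1)\sim\frac{4q^2}{3(c-c_0)^2(\log d)^2}\qquad\text{if }c>c_0, \tag{4.9}$$
$$\rho^*_{d,q}(N,1)=\exp\big(d^{\,1-c/c_0+o(1)}\big)\qquad\text{if }c<c_0. \tag{4.10}$$
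*The same holds if the infimum is restricted to scaling functions of class $C^d$.*

The proof is given in Section 6.

**Remarks:** For $I_2(f)$, the least excess variance is asymptotic to $24/N^2$, against $72/(\pi^2N)$ for Daubechies wavelets. Requiring half of the possible vanishing moments multiplies the least excess by only $4/3$. By (3.3) and (4.8), the functions $\phi_{N,M}$ minimize $\kappa_2$ and $B_s$ simultaneously, up to $o((N^2-M^2)^{-1})$.

When $d\to\infty$, Daubechies wavelets need $N/d^2\to\infty$ for their excess to vanish. Indeed, restricting (2.3) to $t\le x$ gives $P_W(x)\ge\frac14\{(1-x^2)/(1+x^2)\}^N$. If $N=O(d^2)$, the range $u\le1/d$ in (4.5) therefore keeps the excess away from zero.

We do not identify the exact minimizer for a finite $N$, nor the behaviour at $c=c_0$.

## 5. Proof of Equations (4.7) and (4.8)

Let $\nu$ be odd and $\lambda\ge2$ an integer. Let $C_\nu^\lambda$ be the Gegenbauer polynomial, orthogonal for the weight $(1-x^2)^{\lambda-1/2}$. Put
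$$R(x)=\frac{C_\nu^\lambda(x)}{x\,(C_\nu^\lambda)'(0)},\qquad y(u)=\cos^\lambda u\,\sin u\,R(\sin u),\qquad\Lambda^2=\nu^2+(2\nu+1)\lambda.$$
Then $R$ is even of degree $\nu-1$, with $R(0)=1$ and all zeros in $(-1,1)$. Moreover $y(0)=0$, $y'(0)=1$ and (cf. Szegő (1975), Section 4.7)
$$y''+\omega y=0,\qquad\omega(u)=\Lambda^2-\lambda(\lambda-1)\tan^2u. \tag{5.1}$$

Let $\nu\to\infty$, with $\lambda$ arbitrary. Since $\lambda/\Lambda^2\le1/(2\nu+1)$, both $\Lambda^{-2}\omega(z/\Lambda)$ and $\cos^\lambda(z/\Lambda)$ tend to $1$ locally uniformly on $\mathbb C$. Hence $\Lambda y(z/\Lambda)\to\sin z$ and
$$R(z/\Lambda)\to\sin z/z\quad\text{locally uniformly on }\mathbb C. \tag{5.2}$$

We also need the bound
$$|y(u)|\le\min\{u,\ 2\Lambda^{-2/3}u^{1/3}\},\qquad0\le u\le\pi/2. \tag{5.3}$$
The function $\omega$ is concave and decreasing; let $u_0$ be its zero. On $[0,u_0]$ we have $(y'^2+\omega y^2)'=\omega'y^2\le0$, so $|y'|\le1$ and $\omega y^2\le1$. For $0<\delta\le u\le u_0$, concavity gives $\omega(u-\delta)\ge\Lambda^2\delta/u$, whence
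$$|y(u)|\le\delta+\Lambda^{-1}(u/\delta)^{1/2}.$$
If $\Lambda u\ge1$, take $\delta=\Lambda^{-2/3}u^{1/3}$. If $\Lambda u<1$, the bound $|y(u)|\le u$ suffices. On $[u_0,\pi/2]$ the function $y^2$ is convex by (5.1) and vanishes at $\pi/2$, so it is nonincreasing. This proves (5.3).

**Step (i). The lower bound.** Here Gaussian quadrature is used in the spirit of Aas, Duell and Mullis (1995). Fix $\eta\in(0,1)$. Since $a(0)=1$ and $a(u)\ge(2\cos u/\pi)^{2d}$, there is an integer $\gamma\ge1$ with $a(u)\ge(1-\eta)\cos^{2\gamma}u$ on $[0,\pi/2]$.

Increasing $N$ by one if necessary, assume that $\nu=N-M+1$ is odd. Take $\lambda=M+\gamma$ and $W_0=(1-x^2)^MR^2$. Then $W_0$ has degree $2N$, it satisfies (2.5) by (5.2), and $\Lambda^2\sim N^2-M^2$.

Let $P$ correspond to any $\phi\in\mathcal S(N,M)$. The polynomial $P-P_{W_0}$ is odd and divisible by $(1-x)^M$. Therefore
$$F(x)=\frac{x\{P(x)-P_{W_0}(x)\}}{(1-x^2)^M}$$
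is an even polynomial of degree at most $2\nu-2$. It is nonnegative at every zero of $C_\nu^\lambda$, because $F(0)=0$ and $P_{W_0}$ vanishes at the positive zeros. The Gauss rule on these $\nu$ nodes has positive weights and is exact for $F$, so $\int_{-1}^1F(x)(1-x^2)^{\lambda-1/2}dx\ge0$. Equivalently,
$$\int_0^{\pi/2}p(u)\sin u\cos^{2\gamma}u\,du\ge\int_0^{\pi/2}P_{W_0}(\sin u)\sin u\cos^{2\gamma}u\,du.$$
The right side does not depend on $\phi$ and has a nonnegative integrand. By (2.6), (2.7) and Fatou's lemma, it is at least $(\pi^2/24-o(1))\Lambda^{-2}$. Hence (4.5) gives
$$\liminf\,(N^2-M^2)\,\rho^*_{d,q}(N,M)\ge(1-\eta)D/3,$$
and $\eta$ is arbitrary.

**Step (ii). The construction.** Let $r=\lceil(N-M)^{1/2}\rceil$, and choose $\lambda\in\{M+1,M+2\}$ so that $\nu=N+1-\lambda-r$ is odd. Again $\nu\to\infty$ and $\Lambda^2\sim N^2-M^2$. Put
$$W(x)=(1-x^2)^{\lambda+r}R(x)^2,\qquad\text{so that}\quad W(\sin u)=\cos^{2r}u\,\frac{y(u)^2}{\sin^2u}.$$
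This polynomial has degree $2N$, and $0\le W(\sin u)\le(u\cot u)^2\le1$ by (5.3). Define $\phi_{N,M}=\phi_W$ by Lemma 2.1.

Expansion at $u=0$, using (5.1), gives $b^2=r+(\Lambda^2-1)/3\ge\Lambda^2/3$. Thus (2.4) and (5.3) yield, with an absolute constant $C$,
$$p(u)\le C(1+\Lambda u)^{-7/3}\cos^{2r}u,\qquad 0\le u\le\pi/2. \tag{5.4}$$
Once $r>d$, condition (4.6) holds with $\tau=O(\Lambda^{-7/3})$. This is true for every fixed $d$, so Lemma 4.1 and the Sobolev embedding give the asserted smoothness.

The integrand in (4.4) is at most $C_d\,u\,p(u)$, and it equals $(8dq/\pi)\,u\,p(u)\{1+O(u)\}$ near zero. Condition (2.5) holds by (5.2), since $\lambda+r\le N=o(\Lambda^2)$. Substitute $u=v/\Lambda$ and use (5.4) for domination. We obtain
$$\Lambda^2\tilde\rho\to\frac{8D}{\pi^2}\int_0^\infty vG_*(v)\,dv=\frac D3.$$
As $\tau=o(\Lambda^{-2})$, Lemma 4.1 and Step (i) prove (4.7).

**Step (iii). The bias.** Let $\phi=\phi_{N,M}$ and $h=g-\Pi_0g$. Then $\|h\|_2^2=\langle h,g\rangle\le|h|_{-s}|g|_s$, so $B_s\le\sup_{h\perp V_0}|h|_{-s}^2/\|h\|_2^2$. For $h\perp V_0$, the orthogonality noted after (3.3) implies
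$$|\hat h(\xi)|^2\le\bar p(\xi)\sum_j|\hat h(\xi+2\pi j)|^2,\qquad\bar p(\xi)=1-|\hat\phi(\xi)|^2.$$
Consequently
$$B_s\le\sup_{0<\xi\le\pi}\{\bar p(\xi)\,\xi^{-2s}+(1-\bar p(\xi))(2\pi-\xi)^{-2s}\}.$$
Let $u=(\pi-\xi)/2$ and $t=2u/\pi$. When $r\ge s$, the product formula for $\hat\phi$ and (5.4) give
$$\bar p(\xi)\le\sum_{j\ge0}p\big((\pi-2^{-j}\xi)/2\big)\le p(u)+O(\Lambda^{-7/3})\,\xi^{2s}.$$
So (4.8) follows if $p(u)(1-t)^{-2s}+(1-p(u))(1+t)^{-2s}\le1$, that is, if
$$p(u)\le\Theta(t)=\frac{1-(1+t)^{-2s}}{(1-t)^{-2s}-(1+t)^{-2s}},\qquad0<t<1.$$
There are $C_s,c_s>0$ with $\Theta(t)\ge\frac12-C_st$ and $\Theta(t)\ge c_s(1-t)^{2s}$. If $t\le1/(4C_s)$ and $b\ge4C_s$, then (2.4) gives $p(u)\le1/\{2(1+bt)\}\le\frac12-C_st$. If $t>1/(4C_s)$, then (5.4) gives $p(u)=O(\Lambda^{-7/3})(1-t)^{2s}$. Hence $p(u)\le\Theta(t)$ for all $t$ when $N-M$ is large, which proves (4.8). □

## 6. Proof of Equations (4.9) and (4.10)

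**Step (i). A polynomial with exponential decay.** We use a product of cosines, in the manner of Ingham (1934). Fix $\alpha>c_0$. For an integer $1\le J\le d$, put
$$k_j=\lceil\alpha d/j\rceil,\qquad\Omega(u)=\cos^{2r}u\prod_{j=J}^d\cos^2(k_ju).$$
We claim that there are $C$ and an integer $r_0\ge12$, depending only on $\alpha$, such that for $r=r_0d$
$$\Omega(u)\le e^{CJ}e^{-4du/\pi},\qquad0\le u\le\pi/2. \tag{6.1}$$

Periodization and integration by parts give
$$\int_0^\infty\frac{-\log\cos^2t}{t^2}\,dt=\int_0^{\pi/2}\frac{-\log\cos^2t}{\sin^2t}\,dt=\pi.$$
Since $\pi>4/(\pi\alpha)$, we can choose $L$ so that the uniformly continuous function $\chi(t)=\min\{L,-\log\cos^2t\}$ satisfies $\int_{1/L}^L\chi(1/t)\,dt>4/(\pi\alpha)$.

Put $z=\alpha du$, so that $|k_ju-z/j|\le u$. By uniform continuity and convergence of Riemann sums, there are $z_0\ge L$ and $0<u_1\le1/(L\alpha)$ such that
$$\sum_{z/L\le j\le Lz}\chi(k_ju)\ge\frac{4z}{\pi\alpha}=\frac{4du}\pi\qquad\text{for }z\ge z_0,\ u\le u_1.$$
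If $z\ge z_0J$ and $u\le u_1$, these indices lie in $[J,d]$, and (6.1) follows. If $z<z_0J$, it follows from $\Omega\le1$. If $u>u_1$, it follows from $\cos^{2r}u\le e^{-ru^2}$, provided $r_0\ge4/(\pi u_1)$.

**Step (ii). The upper bounds.** For an integer $\nu\ge1$, define
$$W(\sin u)=\Omega(u)\Big(\frac{\sin\nu u}{\nu\sin u}\Big)^2.$$
Each factor is a polynomial in $\sin^2u$ with all zeros in $(0,1]$, so $W$ satisfies the conditions of Lemma 2.1. Its degree is $2(N_1+\nu-1)$, where
$$N_1=r+\sum_{j=J}^dk_j=\alpha d\log(d/J)+O(d).$$
Since $p(u)\le\cos^{24d}u$, condition (4.6) holds with
$$\tau=(4\pi/3)^{2d+1}(\sqrt3/2)^{22d-1}=O(e^{-d/4}).$$
For large $d$ the same profile also satisfies (4.6) at order $d+1$. Hence $\phi_W$ is of class $C^d$.

Suppose that $c<c_0$. Take $\beta\in(1-c/c_0,1)$, and then $\alpha>c_0$ with $\alpha(1-\beta)<c$. Let $J=\lceil d^\beta\rceil$ and $\nu=1$. Then $N_1\le N$ for large $d$. Since $w(u)\le e^{4du/\pi}$, (6.1) gives $pw\le e^{CJ}$. By Lemma 4.1, $\log(1+\rho_{d,q}(\phi_W))=O(d^\beta)$. This is the upper bound in (4.10).

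Suppose that $c>c_0$. Take $\alpha\in(c_0,c)$, $J=1$ and $\nu=N-N_1+1\sim(c-\alpha)d\log d$. Here $b^2\ge(\nu^2-1)/3$ and $w(u)\le(8du/\pi)e^{4du/\pi}$. Thus (2.4) and (6.1) give
$$p(u)w(u)\le C'\,d\,u\,(1+\nu u)^{-3},$$
with $C'$ depending only on $\alpha$. In particular $pw\to0$ uniformly. The factor $\Omega$ contributes $r+\sum k_j^2=O(d^2)=o(\nu^2)$ to $\sum x_j^{-2}$, so (2.5) holds with $\Lambda=\nu$. For fixed $v$ we have $a(v/\nu)\to1$ and $w(v/\nu)\sim8dv/(\pi\nu)$. Dominated convergence in (4.4), together with Lemma 4.1, now gives
$$\rho_{d,q}(\phi_W)\sim\frac{D}{3\nu^2}\sim\frac{4q^2}{3(c-\alpha)^2(\log d)^2}.$$
Letting $\alpha\downarrow c_0$ gives the upper bound in (4.9).

**Step (iii). A growth estimate.** Fix $0<\beta'<\beta<1$, and put $\delta=d^{\beta-1}$ and $\Lambda=d\log d$. Suppose that, along a sequence $d\to\infty$, some $\phi\in\mathcal S(N,1)$ have excess $\rho$ with $\log(1+\rho)\le d^{\beta'}$. By (4.4) and (4.5),
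$$\frac2\pi\int_0^{\pi/2}\{p(u)(1+2u/\pi)^{2d}\}^q\,du\le1+\rho.$$
By Markov's inequality, $p(u)(1+2u/\pi)^{2d}\le d^2(1+\rho)$ outside a set $Z\subset[0,\pi/2]$ of measure at most $2d^{-2}$. Therefore
$$\log p(u)\le-(1-o(1))\,4du/\pi\quad\text{uniformly on }[\delta/2,\,2/\log d]\setminus Z. \tag{6.2}$$

Choose $h\in[\delta/2,\delta]\setminus Z$ and put $\Delta(z)=p(z)-p(z+h)$. Then $|\Delta|\le1$ on $\mathbb R$ and $\Delta(0)\to\frac12$. On the set $Y=\{u:\delta\log d\le|u|\le1/\log d\}$, the relation $p(u)+p(-u)=1$ gives $|\Delta(u)|\le p(|u|)+p(|u+h|)$. Hence
$$\log|\Delta(u)|\le-(1-o(1))\,4d|u|/\pi$$
on a set $Y'\subset Y$ whose complement in $Y$ has measure $O(d^{-2})$. Note that $\int_{Y'}|u|^{-1}du\sim2(1-\beta)\log d$.

The function $e^{2iNz}\Delta(z)$ is bounded and analytic in the upper half plane. Poisson's inequality gives, for $y>0$,
$$\log|\Delta(x+iy)|\le2Ny+\frac y\pi\int_{\mathbb R}\frac{\log|\Delta(u)|}{(u-x)^2+y^2}\,du.$$
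The integrand is nonpositive, so we may restrict it to $Y'$. If $|x+iy|\le\delta$, the denominator is $(1+o(1))u^2$ there. Using also $\Delta(\bar z)=\overline{\Delta(z)}$, we obtain, uniformly for $|z|\le\delta$,
$$\log|\Delta(z)|\le2\{c-c_0(1-\beta)+o(1)\}\,\Lambda\,|\operatorname{Im}z|. \tag{6.3}$$

**Step (iv). The lower bounds.** Suppose that $c<c_0$, and take $\beta'<\beta<1-c/c_0$. The coefficient in (6.3) is then negative. Average (6.3) over the circle $|z|=\delta$. Since $\log|\Delta|$ is subharmonic and $\Lambda\delta\to\infty$, we get $\Delta(0)\to0$, a contradiction. So for large $d$ every $\phi\in\mathcal S(N,1)$ has $\log(1+\rho)>d^{\beta'}$. This completes the proof of (4.10).

Suppose that $c>c_0$. Consider any sequence of scaling functions along which $\rho\,(\log d)^2$ converges to a finite limit. Step (iii) applies for every $\beta\in(0,1)$. Both $p(z/\Lambda)$ and $p(h+z/\Lambda)$ are bounded in modulus by $e^{2N|\operatorname{Im}z|/\Lambda}$, so they form normal families. Pass to a subsequence on which $p(z/\Lambda)\to G(z)$ locally uniformly. Then $G\ge0$ on $\mathbb R$ and $G(z)+G(-z)=1$.

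By (6.2) and $\Lambda d^{-2}\to0$, the functions $p(h+v/\Lambda)$ tend to zero in measure on $0\le v\le1$. By the identity theorem they tend to zero locally uniformly on $\mathbb C$. Thus $\Delta(z/\Lambda)\to G(z)$. Applying (6.3) and letting $\beta\downarrow0$, we find
$$|G(z)|\le e^{2(c-c_0)|\operatorname{Im}z|}.$$
Since $a(v/\Lambda)\to1$, relation (4.5), Fatou's lemma and Lemma 2.2 give
$$\liminf\frac{\Lambda^2\rho}{D}\ge\frac8{\pi^2}\int_0^\infty vG(v)\,dv\ge\frac1{3(c-c_0)^2}.$$
As $D\sim4q^2d^2$, this completes the proof of (4.9). □

## References

Aas, K.C., Duell, K.A. and Mullis, C.T. (1995): Synthesis of extremal wavelet-generating filters using Gaussian quadrature, *IEEE Trans. Signal Process.* **43**, 1045-1057.

Bickel, P. and Ritov, Y. (1988): Estimating integrated squared density derivatives: sharp best order of convergence estimates, *Sankhya A* **50**, 381-393.

Daubechies, I. (1992): *Ten Lectures on Wavelets*, SIAM, Philadelphia.

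Daubechies, I. (1993): Orthonormal bases of compactly supported wavelets II. Variations on a theme, *SIAM J. Math. Anal.* **24**, 499-519.

Epanechnikov, V.A. (1969): Non-parametric estimation of a multivariate probability density, *Theory Probab. Appl.* **14**, 153-158.

Hall, P. and Marron, J.S. (1987): Estimation of integrated squared density derivatives, *Statist. Probab. Lett.* **6**, 109-115.

Ingham, A.E. (1934): A note on Fourier transforms, *J. London Math. Soc.* **9**, 29-32.

Laurent, B. (1997): Estimation of integral functionals of a density and its derivatives, *Bernoulli* **3**, 181-211.

Luo, Z. (n.d.): Conference presentation on orthogonal wavelet filters of minimum RMS bandwidth, IEEE Circuits and Systems Society, catavault.ieee-cas.org/node/1796.

Mulholland, H.P. (1956): On two extremum problems for polynomials on the unit circle, *J. London Math. Soc.* **31**, 191-199.

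Ojanen, H. (1998): Orthonormal compactly supported wavelets with optimal Sobolev regularity, arXiv:math/9807089.

Prakasa Rao, B.L.S. (1996): Nonparametric estimation of the derivatives of a density by the method of wavelets, *Bull. Inform. Cyb.* **28**, 91-100.

Prakasa Rao, B.L.S. (1999): Estimation of the integrated squared density derivatives by wavelets, *Bull. Inform. Cyb.* **31**, 47-65.

Shen, J. and Strang, G. (1998): Asymptotics of Daubechies filters, scaling functions, and wavelets, *Appl. Comput. Harmon. Anal.* **5**, 312-331.

Spektor, S. and Zhuang, X. (2017): Explicit Bernstein type inequalities for wavelet coefficients in $L_p(\mathbb R^n)$, arXiv:1708.08520.

Szegő, G. (1975): *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., Providence.

Vaaler, J.D. (1985): Some extremal functions in Fourier analysis, *Bull. Amer. Math. Soc.* **12**, 183-216.

Zhang, J.-K., Davidson, T.N. and Wong, K.M. (2004): Efficient design of orthonormal wavelet bases for signal representation, *IEEE Trans. Signal Process.* **52**, 1983-1996.
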